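\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qu}{\mathrm{qu}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Quantum-proof multi-source extractors in the Markov model:\\ the optimal power of the classical error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
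Arnon-Friedman, Portmann and Scholz showed that any $l$-source extractor with error $\eps$ and $m$ output bits withstands quantum side information in the Markov model with error $\sqrt{(l+1)2^{m-2}\eps}$, given $\log(1/\eps)$ additional bits of min-entropy in each source. We prove that, with the same entropies, the error is at most $3l\,2^{m/2}\eps^{l/(2l-2)}$ as long as no source is handed to the adversary (weak security). For two sources this is $6\cdot 2^{m/2}\eps$, which is linear in the classical error. At these entropies the exponent of $\eps$ is optimal for every $l\geq 2$. For two sources and $\eps\leq 2^{-m}$ the entire bound is optimal up to a factor $O(\log^2(1/\eps))$.

For strong security we show that the square root of $\eps$ is necessary, up to logarithmic factors, but that the hypotheses can be relaxed. In particular, any two-source extractor, strong or not, is quantum-proof in the Markov model and strong in each input separately, with error $\sqrt{2^{m+1}\eps}$, given one additional bit of min-entropy per source.
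\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-source extractor turns several independent weak sources of randomness $X_1,\dots,X_l$ into a string that is close to uniform. It needs no seed, and the only promise on the individual sources is a bound $\Hmin(X_i)\geq k_i$ on their min-entropy. This makes it the natural tool when no trusted randomness is available, as in device-independent randomness amplification~\cite{KA20}.

In cryptographic applications the output has to look uniform to an adversary who holds side information $C$, which may be quantum. Bounds on $\Hmin(X_i|C)$ do not suffice for this, since $C$ could be a bit of the output. Arnon-Friedman, Portmann and Scholz~\cite{AFPS16} therefore introduced the \emph{Markov model}, in which the sources are independent conditioned on $C$. Their main theorem states that a $(k_1,\dots,k_l,\eps)$ extractor with $m$ output bits is secure in this model with parameters
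\begin{equation}\label{eq:afps}
\Big(k_1+\log\tfrac1\eps,\ \dots,\ k_l+\log\tfrac1\eps,\ \sqrt{(l+1)\,2^{m-2}\,\eps}\Big)\;.
\end{equation}
If the extractor is strong, meaning that some of the sources may be revealed, then it stays strong.

Against classical side information the error is only $(l+1)\eps$. The bound~\eqref{eq:afps} thus has two losses, a square root and a factor $2^{m/2}$, and it is informative only when $\eps$ is below roughly $2^{-m}$. Whether it is tight was left open in~\cite{AFPS16}. The question we study is: \emph{how large can the error of an extractor be in the quantum Markov model, given its classical error?} We determine the optimal power of $\eps$ for every number of sources, for both weak and strong security. For weak security with two sources and $\eps\leq2^{-m}$ we also determine the dependence on $m$, up to a factor polylogarithmic in $1/\eps$.

\subsection{Results and contributions}\label{sec:results}

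Our main result improves the error in~\eqref{eq:afps} for weak security, at the same entropies. The definitions are given in Section~\ref{sec:extractors}.

\begin{thm}\label{thm:weak}
Let $l\geq2$ and $0<\eps\leq 1/2$. Any $(k_1,\dots,k_l,\eps)$ $l$-source extractor $\Ext$ with $m$ output bits is a
\[
\Big(k_1+\log\tfrac1\eps,\ \dots,\ k_l+\log\tfrac1\eps,\ \ 3l\cdot 2^{m/2}\,\eps^{\frac{l}{2l-2}}\Big)
\]
quantum-proof weak extractor in the Markov model. The same conclusion holds if one only assumes that each parity $s\cdot\Ext$, $s\in\{0,1\}^m\setminus\{0\}$, is a $(k_1,\dots,k_l,\eps)$ extractor with one output bit.
\end{thm}

The exponent is $1$ for two sources, $3/4$ for three, and larger than $1/2$ for every $l$. For two sources the error is $6\cdot2^{m/2}\eps$. This is smaller than~\eqref{eq:afps} as soon as $\eps<1/48$, and it is informative for outputs of up to about $2\log(1/\eps)$ bits instead of $\log(1/\eps)$.

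The last sentence of the theorem is an XOR lemma. Without any side information, Vazirani's XOR lemma derives the error $2^{m/2}\eps$ from the same assumption on the parities. A two-source extractor analysed in this way therefore keeps its weak error bound in the quantum Markov model, up to a factor $6$, once each source has the additional $\log(1/\eps)$ bits.

For strong security the error remains of order $\sqrt{2^m\eps}$, but we need less than~\cite{AFPS16} from both the extractor and the sources.

\begin{thm}\label{thm:strong}
Let $l\geq2$, $0<\eps\leq1/2$ and $\Delta\geq1$, and let $\Ext$ be a $(k_1,\dots,k_l,\eps)$ $l$-source extractor with $m$ output bits. Let $S\subsetneq[l]$, and assume that $|S|=1$ or that $\Ext$ is strong in $S$ with these parameters. Then $\Ext$ is a
\[
\Big(k_1+\Delta,\ \dots,\ k_l+\Delta,\ \sqrt{2^{m-1}\eps}+l\,2^{-\Delta}\Big)
\]
quantum-proof extractor in the Markov model, strong in $S$. For $l=2$ the error is also at most $(1+2^{1-\Delta})\sqrt{2^{m-1}\eps}$.
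\end{thm}

Thus a single source may be revealed even if the extractor was only known to be weak, and for two sources one additional bit of entropy is enough.

Finally, we show that the exponents of $\eps$ in both theorems are the best possible, already for side information in product form.

\begin{thm}\label{thm:lower}
For every $l\geq2$ there is a constant $c_l>0$ such that the following holds for all $m\geq1$ and $\Delta\geq0$.
\begin{enumerate}
\item If $0<\eps\leq2^{-lm/2}$, then for some $k$ there are a $(k,\dots,k,\eps)$ $l$-source extractor with $m$ output bits and a product state with $\Hmin(X_i|C)\geq k+\Delta$ for all $i$, such that the distance of the output from uniform given $C$ is at least
\[
c_l\,\frac{(2^{m/2}\eps)^{\frac{l}{2l-2}}}{(\Delta+\log\frac1\eps)^{l}}\;.
\]
\item If $0<\eps\leq1/2$ and $\emptyset\neq S\subsetneq[l]$, then for some $k$ there are a $(k,\dots,k,\eps)$ $l$-source extractor with $m$ output bits, strong in $S$, and a product state with $\Hmin(X_i|C)\geq k+\Delta$ for all $i$, such that the distance of the output from uniform given $X_SC$ is at least
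\[
c_l\,\frac{\sqrt\eps}{(\Delta+\log\frac1\eps)^{2}}\;.
\]
\end{enumerate}
\end{thm}

Take $l=2$, $\Delta=\log(1/\eps)$ and $\eps\leq2^{-m}$, which up to a constant is the whole range in which~\eqref{eq:afps} is nontrivial. By Theorems~\ref{thm:weak} and~\ref{thm:lower}, the worst possible weak quantum error is then between
\[
\Omega\left(\frac{2^{m/2}\eps}{\log^2(1/\eps)}\right)\qquad\text{and}\qquad 6\cdot2^{m/2}\eps\;.
\]
So~\eqref{eq:afps} is not tight for weak security, and yet at $\eps=2^{-m}$ quantum side information can multiply the error by $\Omega(2^{m/2}/m^2)$. We do not determine the optimal dependence on $m$ for larger $\eps$, for $l\geq3$, or for strong security.

\subsection{Related work}\label{sec:related}

K\"onig and Terhal~\cite{KT08} used the pretty good measurement to show that seeded extractors with one output bit are quantum-proof with error $O(\sqrt\eps)$. Berta, Fawzi and Scholz~\cite{BFS17} obtained $O(\sqrt{2^m\eps})$ for $m$ bits. For two sources, Kasher and Kempe~\cite{KK10} proved the error $O(\sqrt\eps)$ for one output bit and product side information, and Chung, Li and Wu~\cite{CLW14} obtained $O(2^m\sqrt\eps)$ for strong extractors. The bound~\eqref{eq:afps} followed.

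The closest later work is that of Miller, Sandfuchs and Ferradini~\cite{MSF25}. They derive the generic error $O(\sqrt{2^m\eps})$ from a measured XOR lemma and, for product side information, remove the entropy overhead in the revealed source. They also show that the particular extractor of Dodis et al.~\cite{DEOR04} loses nothing against product quantum side information. For that extractor their bounds are better than what our generic theorems give. To our knowledge, all earlier reductions for arbitrary multi-source extractors, with no restriction on the size of the side information, take a square root of~$\eps$.

Without side information, the fact that weak two-source extractors are strong with worse parameters is due to Barak, see~\cite{Rao07}. That argument multiplies the error by about $2^m$, so combining it with~\eqref{eq:afps} gives an error of order $2^m\sqrt\eps$. Theorem~\ref{thm:strong} avoids this additional cost.

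On the negative side, Gavinsky et al.~\cite{GKKRW07} gave a seeded extractor that is broken by quantum side information. Related separations are known for two-process extractors~\cite{SFR25} and for side information that is entangled between the sources~\cite{CBW26}. These two settings lie outside the Markov model, whereas Theorem~\ref{thm:lower} uses product states only.

\subsection{Proof outline and techniques}\label{sec:outline}

The proof of Theorem~\ref{thm:weak} has four steps.
\begin{enumerate}
\item For product side information, the squared error is bounded by a sum of terms $\langle f,P_1\cdots P_lf\rangle$ (Lemma~\ref{lem:collision}). Here $f$ is a parity of the output, and $P_i$ resamples the $i$'th input according to the pretty good measurement. This step is known~\cite{Ren05,KT08,AFPS16,MSF25}. Earlier generic proofs then apply the extractor property once to each term, which gives $O(\eps)$ and hence the square root.
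\item The new step is to apply the extractor property on both sides of the inner product. For two sources,
\[
\langle f,P_1P_2f\rangle=\langle P_1f,P_2f\rangle\leq\|P_1f\|\,\|P_2f\|\;.
\]
For more sources we use that the $P_i$ are positive semi-definite and commute, and apply H\"older's inequality to their joint spectrum (Lemma~\ref{lem:holder}).
\item Each of the resulting norms is the root mean square bias of $f$ when one input is fixed. We show that it is $O(\eps)$ (Lemma~\ref{lem:onefixed}). The argument refines Barak's, and the observation that the error of an extractor degrades gradually below its entropy threshold~\cite[Problem 6.8]{Vad12}.
\item As in~\cite{AFPS16}, we pass to the Markov model by writing the state as a direct sum of product states.
\end{enumerate}
Theorem~\ref{thm:strong} follows from the same lemmas. For Theorem~\ref{thm:lower} we let the bias of the output be a random multilinear form in the entries of the adversary's density matrices. The use of phase states and hypercontractivity comes from~\cite{GKKRW07}. The comparison of two norms of a random tensor is modelled on the work of Bri\"et and Vidick~\cite{BV13} on three-player XOR games.

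\paragraph{Organisation of the paper.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:extractors} contains the definitions and two classical lemmas. Theorems~\ref{thm:weak} and~\ref{thm:strong} are proven in Section~\ref{sec:security}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, with two routine probabilistic arguments deferred to Appendix~\ref{sec:appendix}. Section~\ref{sec:explicit} gives consequences for explicit extractors and Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary and Hilbert spaces are finite-dimensional. We write $[l]=\{1,\dots,l\}$, $\bar S=[l]\setminus S$, $\bar i=[l]\setminus\{i\}$, $X_S=(X_i)_{i\in S}$ and $t_+=\max\{t,0\}$. Throughout,
\[
\cX_i=\{0,1\}^{n_i},\qquad\cX=\cX_1\times\dots\times\cX_l,\qquad M=2^m,\qquad\theta=\frac{l}{2l-2}\leq1\;.
\]
For matrices, $\|\cdot\|_p$ is the Schatten $p$-norm. A norm without subscript is that of a real inner product space.

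A \emph{$k$-source} is a distribution whose probabilities are all at most $2^{-k}$. A classical-quantum state is written as $\rho_{XC}=\sum_x\proj{x}\otimes\rho(x)$, with subnormalised operators $\rho(x)$. Its conditional min-entropy is $\Hmin(X|C)=-\log\pg(X|C)$, where $\pg(X|C)$ is the maximum of $\sum_x\tr[E(x)\rho(x)]$ over all POVMs $\{E(x)\}_x$.

Section~\ref{sec:lower} uses two standard inequalities. By Hoeffding's inequality, independent centred random variables with $|Y_j|\leq b_j$ satisfy $\Pr[|\sum_jY_j|>t]\leq2\exp(-t^2/(2\sum_jb_j^2))$. By hypercontractivity~\cite[Theorem 9.21]{OD14}, a real polynomial $Q$ of degree at most $D$ in independent uniform signs satisfies
\begin{equation}\label{eq:hyper}
(\E|Q|^r)^{1/r}\leq(r-1)^{D/2}\,(\E Q^2)^{1/2}\qquad\text{for all real }r\geq2\;.
\end{equation}

\section{Multi-source extractors}\label{sec:extractors}

\subsection{Multi-source extractors without side information}

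\begin{definition}[Multi-source extractor]
A function $\Ext:\cX\to\{0,1\}^m$ is a $(k_1,\dots,k_l,\eps)$ $l$-source extractor \emph{strong in} $S\subsetneq[l]$ if, whenever $X=(X_1,\dots,X_l)$ consists of independent $k_i$-sources, $(\Ext(X),X_S)$ is within total variation distance $\eps$ of $(U_m,X_S)$. Here $U_m$ is uniform on $\{0,1\}^m$ and independent of $X$. For $S=\emptyset$ we speak of a \emph{weak} extractor, or just an extractor.
\end{definition}

With $k_1,\dots,k_l$ fixed, we say that $f:\cX\to\{\pm1\}$ has \emph{bias at most} $\beta$ if $|\E f(X)|\leq\beta$ for all independent $k_i$-sources. For $s\in\{0,1\}^m\setminus\{0\}$ let
\[
f_s(x)=(-1)^{s\cdot\Ext(x)}\;.
\]
If $\Ext$, or just $s\cdot\Ext$, has error $\eps$, then $f_s$ has bias at most $2\eps$. If $\Ext$ is strong in $S$, then so does $\sigma(x_S)f_s(x)$ for every $\pm1$-valued function $\sigma$.

The next lemma bounds the total amount by which a function can exceed its largest average over $k$-sources.

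\begin{lemma}\label{lem:excess}
Let $k\leq n-1$, and let $b:\{0,1\}^n\to\mathbb R$ satisfy $|\E_qb|\leq\gamma$ for every $k$-source $q$. Then
\[
\sum_x\big(|b(x)|-\gamma\big)_+\leq2^{k+1}\gamma\;.
\]
\end{lemma}

\begin{proof}
Put $K=2^k$. Choose a median $\mu$ of $b$ and a partition of $\{0,1\}^n$ into halves $H_+,H_-$ such that $b\geq\mu$ on $H_+$ and $b\leq\mu$ on $H_-$. The uniform distribution on either half is a $k$-source, so $|\mu|\leq\gamma$.

The set $B=\{x:b(x)>\gamma\}$ is contained in $H_+$. It has fewer than $K$ elements, since otherwise the uniform distribution on $B$ would violate the assumption. Let $q$ give probability $1/K$ to each point of $B$ and spread the remaining probability evenly over $H_+\setminus B$. As $|H_+|\geq K$, this is a $k$-source. Hence
\[
\gamma\geq\E_qb\geq\mu+\frac1K\sum_{x\in B}(b(x)-\mu)\geq\mu+\frac1K\sum_x(b(x)-\gamma)_+\;.
\]
That is, $\sum_x(b(x)-\gamma)_+\leq K(\gamma-\mu)$. The same argument for $-b$ gives $\sum_x(-b(x)-\gamma)_+\leq K(\gamma+\mu)$, and we add the two bounds.
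\end{proof}

For an arbitrary distribution $q$ on $\cX_i$ define
\[
w_i(q)=1+2^{k_i+1}\max_xq(x)\;.
\]
This factor bounds the cost of using $q$ in place of a $k_i$-source.

\begin{lemma}\label{lem:degrade}
Let $k_j\leq n_j-1$ for all $j$, let $f$ have bias at most $\beta$, and let $I\subseteq[l]$. If $q_1,\dots,q_l$ are distributions such that $q_j$ is a $k_j$-source for each $j\notin I$, then
\[
\big|\E_{q_1\times\dots\times q_l}f\big|\leq\beta\prod_{j\in I}w_j(q_j)\;.
\]
\end{lemma}

\begin{proof}
We use induction on $|I|$, the case $I=\emptyset$ being the assumption. Pick $i\in I$ and let $b(x_i)$ be the average of $f$ over the other inputs, drawn from the $q_j$. By the induction hypothesis, Lemma~\ref{lem:excess} applies to $b$ with $\gamma=\beta\prod_{j\in I\setminus\{i\}}w_j(q_j)$. Therefore $\E_{q_i}|b|\leq\gamma+2^{k_i+1}\gamma\max_xq_i(x)=\gamma\,w_i(q_i)$.
\end{proof}

\subsection{Multi-source extractors with quantum side information}

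Given $\Ext$, a set $S\subsetneq[l]$ and a state $\rho_{X_1\dots X_lC}$ that is classical on the $X_i$, let
\[
\delta_S(\rho)=\frac12\big\|\rho_{\Ext(X)X_SC}-\rho_{U_m}\otimes\rho_{X_SC}\big\|_1\;.
\]
This is the distance of the output from uniform given $X_SC$.

\begin{definition}[Markov model, \cite{AFPS16}]
The state $\rho_{X_1\dots X_lC}$ is in the Markov model if the conditional mutual information $I(X_i:X_{\bar i}|C)$ vanishes for every $i$. The function $\Ext$ is a $(k_1',\dots,k_l',\eps')$ quantum-proof extractor in the Markov model, strong in $S$, if $\delta_S(\rho)\leq\eps'$ for every such state with $\Hmin(X_i|C)\geq k_i'$ for all $i$. The case $S=\emptyset$ is again called weak.
\end{definition}

Product states $\rho_{X_1C_1}\otimes\dots\otimes\rho_{X_lC_l}$, with $C=C_1\dots C_l$, are in the Markov model. Conversely, the following structure theorem is known.

\begin{lemma}[{\cite{HJPW04} for $l=2$; \cite[Appendix A]{AFPS16} in general}]\label{lem:structure}
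If $\rho_{X_1\dots X_lC}$ is in the Markov model, then there are a decomposition $\mathcal H_C=\bigoplus_t\mathcal H_{C_1^t}\otimes\dots\otimes\mathcal H_{C_l^t}$ and a probability distribution $\pi$ such that
\[
\rho=\bigoplus_t\pi(t)\,\rho^t\;,\qquad\rho^t=\rho^t_{X_1C_1^t}\otimes\dots\otimes\rho^t_{X_lC_l^t}\;.
\]
\end{lemma}

\section{Security in the quantum Markov model}\label{sec:security}

In this section we assume that $k_i\leq n_i-1$ for all $i$. Otherwise no state meets the entropy requirements of Theorems~\ref{thm:weak} and~\ref{thm:strong}, and there is nothing to prove.

\subsection{Product quantum side information}\label{sec:product}

Fix a product state $\rho=\bigotimes_i\rho_{X_iC_i}$ with $\rho_{X_iC_i}=\sum_x\proj x\otimes\rho_i(x)$. We assume nothing about its entropies, and express all bounds through
\begin{equation}\label{eq:Lambda}
a_i=2^{k_i}\,\pg(X_i|C_i)\;,\qquad\Lambda=\prod_{i=1}^l(1+2a_i)\;.
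\end{equation}
Let $p_i(x)=\tr\,\rho_i(x)$ and $\rho_i=\sum_x\rho_i(x)$. After restricting $C_i$ to the support of $\rho_i$, we may assume that $\rho_i$ is invertible. Define
\[
R_i(x)=\rho_i^{-1/4}\rho_i(x)\rho_i^{-1/4}\;,\qquad E_i(x)=\rho_i^{-1/2}\rho_i(x)\rho_i^{-1/2}\;.
\]
The operators $E_i(x)$ form a POVM, the pretty good measurement. The numbers
\begin{equation}\label{eq:J}
J_i(x,x')=\tr[R_i(x)R_i(x')]=\tr[E_i(x)\rho_i(x')]
\end{equation}
are nonnegative and symmetric in $x,x'$, and $\sum_{x'}J_i(x,x')=p_i(x)$. So for $p_i(x)>0$,
\[
q_i^x(x')=J_i(x,x')/p_i(x)
\]
is a distribution on the support of $p_i$.

Let $p=p_1\times\dots\times p_l$, and let $L^2(p)=\bigotimes_iL^2(p_i)$ be the space of real functions on the support of $p$, with inner product $\langle f,g\rangle=\E_p[fg]$. The operator $P_i$ resamples the $i$'th argument:
\[
(P_if)(x)=\sum_{x_i'}q_i^{x_i}(x_i')\,f(x_1,\dots,x_i',\dots,x_l)\;.
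\]
We write $P_I=\prod_{i\in I}P_i$ for $I\subseteq[l]$.

\begin{lemma}\label{lem:P}
The operators $P_1,\dots,P_l$ on $L^2(p)$ are self-adjoint, positive semi-definite, and commute. Moreover,
\begin{equation}\label{eq:w}
w_i(p_i)\leq1+2a_i\qquad\text{and}\qquad\E_{x\sim p_i}\,w_i(q_i^x)\leq1+2a_i\;.
\end{equation}
\end{lemma}

\begin{proof}
The $P_i$ act on different tensor factors, so they commute. On $L^2(p_i)$ we have $\langle g,P_ih\rangle=\sum_{x,x'}g(x)J_i(x,x')h(x')$. By the first expression in~\eqref{eq:J}, $J_i$ is the Gram matrix of the hermitian operators $R_i(x)$, so this form is symmetric and positive semi-definite.

The first bound in~\eqref{eq:w} holds because $\max_xp_i(x)\leq\pg(X_i|C_i)$. For the second,
\[
\E_{x\sim p_i}\max_{x'}q_i^x(x')=\sum_x\max_{x'}\tr[E_i(x)\rho_i(x')]\leq\pg(X_i|C_i)\;,
\]
since the middle expression is the probability of guessing $X_i$ from the outcome of the POVM $E_i$.
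\end{proof}

The next lemma is the known starting point. It is~\cite[Proposition 4.1.6]{MSF25} written in terms of the $P_i$, and we include the short proof.

\begin{lemma}\label{lem:collision}
For any function $\Ext:\cX\to\{0,1\}^m$ and any $S\subsetneq[l]$,
\[
4\,\delta_S(\rho)^2\leq\sum_{s\neq0}\langle f_s,P_{\bar S}f_s\rangle\;.
\]
\end{lemma}

\begin{proof}
First let $S=\emptyset$. Put $\rho_C=\bigotimes_i\rho_i$, $R(x)=\bigotimes_iR_i(x_i)$, and
\[
B_y=\sum_x\Big(\mathbf 1[\Ext(x)=y]-\frac1M\Big)R(x)=\frac1M\sum_{s\neq0}(-1)^{s\cdot y}\sum_xf_s(x)R(x)\;.
\]
As $\|\rho_C^{1/4}\|_4=1$, H\"older's inequality gives
\[
2\delta_\emptyset(\rho)=\sum_y\big\|\rho_C^{1/4}B_y\rho_C^{1/4}\big\|_1\leq\sum_y\|B_y\|_2\;.
\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
4\delta_\emptyset(\rho)^2\leq M\sum_y\|B_y\|_2^2=\sum_{s\neq0}\Big\|\sum_xf_s(x)R(x)\Big\|_2^2=\sum_{s\neq0}\sum_{x,x'}f_s(x)f_s(x')\prod_iJ_i(x_i,x_i')\;,
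\]
and the inner sum equals $\langle f_s,P_{[l]}f_s\rangle$.

For general $S$, apply this to the product state in which a copy of $X_i$ is appended to $C_i$ for each $i\in S$. For such $i$ the new operators $\rho_i(x)$ have orthogonal supports. Hence $J_i$ becomes diagonal and $P_i$ becomes the identity.
\end{proof}

We now bound the term with all $l$ operators by norms in which one operator is omitted.

\begin{lemma}\label{lem:holder}
If $l\geq2$ and $\|f\|=1$, then
\[
\langle f,P_{[l]}f\rangle\leq\prod_{i=1}^l\|P_{\bar i}f\|^{1/(l-1)}\;.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:P} the $P_j$ have a common orthonormal eigenbasis. Pick a basis vector $e$ at random with probability $\langle e,f\rangle^2$, and let $\lambda_j\geq0$ be its eigenvalue under $P_j$. With $Y_i=\prod_{j\neq i}\lambda_j$ we have
\[
\langle f,P_{[l]}f\rangle=\E\prod_j\lambda_j=\E\prod_iY_i^{1/(l-1)}\qquad\text{and}\qquad\|P_{\bar i}f\|^2=\E Y_i^2\;.
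\]
H\"older's inequality, followed by Jensen's inequality and $l/(l-1)\leq2$, gives
\[
\E\prod_iY_i^{1/(l-1)}\leq\prod_i\Big(\E Y_i^{l/(l-1)}\Big)^{1/l}\leq\prod_i\big(\E Y_i^2\big)^{1/(2l-2)}\;.\qedhere
\]
\end{proof}

These norms are controlled by the classical bias alone.

\begin{lemma}\label{lem:onefixed}
Let $f:\cX\to\{\pm1\}$ have bias at most $\beta\leq1$. Then for every $i\in[l]$,
\[
\E_p|P_{\bar i}f|\leq\beta\Lambda\qquad\text{and}\qquad\|P_{\bar i}f\|^2\leq\beta^2+2\beta(\Lambda-1)\;.
\]
\end{lemma}

\begin{proof}
Fix $x_j$ in the support of $p_j$ for all $j\neq i$. For every $x_i\in\cX_i$, let $b(x_i)$ be the average of $f$ when its $i$'th input is $x_i$ and the others are drawn independently from the $q_j^{x_j}$. Thus $b(x_i)=(P_{\bar i}f)(x)$ whenever $p_i(x_i)>0$. By Lemma~\ref{lem:degrade} with $I=\bar i$, the average of $b$ over any $k_i$-source has absolute value at most
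\[
\gamma=\beta\prod_{j\neq i}w_j(q_j^{x_j})\;.
\]
Since $\max_xp_i(x)\leq a_i2^{-k_i}$, Lemma~\ref{lem:excess} gives $\E_{p_i}(|b|-\gamma)_+\leq2a_i\gamma$. As $\gamma\geq\beta$, it follows that
\[
\E_{p_i}(|b|-\beta)_+\leq\E_{p_i}(|b|-\gamma)_++\gamma-\beta\leq(1+2a_i)\gamma-\beta\;.
\]
We average over the independent $x_j\sim p_j$ and use~\eqref{eq:w} to get
\[
\E_p\big(|P_{\bar i}f|-\beta\big)_+\leq\beta(\Lambda-1)\;.
\]
Both claims follow, because $|P_{\bar i}f|\leq1$ and every $t\in[0,1]$ satisfies $t\leq\beta+(t-\beta)_+$ and $t^2\leq\beta^2+2(t-\beta)_+$.
\end{proof}

Together these lemmas give the bounds for product states.

\begin{lemma}\label{lem:product}
If $\Ext$ satisfies either assumption of Theorem~\ref{thm:weak}, then every product state satisfies
\begin{equation}\label{eq:productweak}
\delta_\emptyset(\rho)\leq\frac{\sqrt M}2\,\big(4\eps^2+4\eps(\Lambda-1)\big)^{\theta/2}\;.
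\end{equation}
If $\Ext$ and $S$ are as in Theorem~\ref{thm:strong}, then every product state satisfies
\begin{equation}\label{eq:productstrong}
\delta_S(\rho)\leq\sqrt{M\eps\Lambda/2}\;.
\end{equation}
\end{lemma}

\begin{proof}
Each $f_s$ has norm $1$ and bias at most $2\eps\leq1$. Lemmas~\ref{lem:holder} and~\ref{lem:onefixed} give $\langle f_s,P_{[l]}f_s\rangle\leq(4\eps^2+4\eps(\Lambda-1))^\theta$, and~\eqref{eq:productweak} follows from Lemma~\ref{lem:collision}.

For~\eqref{eq:productstrong}, note that $\langle f_s,P_{\bar S}f_s\rangle\leq\E_p|P_{\bar S}f_s|$. By Lemma~\ref{lem:collision} it suffices to bound this by $2\eps\Lambda$. If $|S|=1$, that is Lemma~\ref{lem:onefixed}. Suppose instead that $\Ext$ is strong in $S$. Fix $x_{\bar S}$, and let $\sigma(x_S)\in\{\pm1\}$ be the sign of $(P_{\bar S}f_s)(x)$, chosen arbitrarily where this is zero or undefined. The function $\sigma f_s$ has bias at most $2\eps$. Apply Lemma~\ref{lem:degrade} to it with $I=[l]$, using $p_j$ for $j\in S$ and $q_j^{x_j}$ for $j\in\bar S$. This gives
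\[
\E_{x_S}|(P_{\bar S}f_s)(x)|\leq2\eps\prod_{j\in S}w_j(p_j)\prod_{j\in\bar S}w_j(q_j^{x_j})\;.
\]
By~\eqref{eq:w}, the average of the right-hand side over $x_{\bar S}$ is at most $2\eps\Lambda$.
\end{proof}

\subsection{Extending to the Markov model}\label{sec:markov}

Let $\rho$ be in the Markov model with $\Hmin(X_i|C)\geq k_i+\Delta$ for all $i$, and decompose it as in Lemma~\ref{lem:structure}. The blocks are orthogonal on $C$ and each is a product state, so
\[
\delta_S(\rho)=\sum_t\pi(t)\,\delta_S(\rho^t)\qquad\text{and}\qquad\pg(X_i|C)_\rho=\sum_t\pi(t)\,\pg(X_i|C_i^t)_{\rho^t}\;.
\]
Let $a_i^t$ and $\Lambda_t$ be the quantities~\eqref{eq:Lambda} for $\rho^t$, and let $A_t=\sum_ia_i^t$. Then
\begin{equation}\label{eq:A}
\Lambda_t\leq e^{2A_t}\qquad\text{and}\qquad\sum_t\pi(t)A_t\leq l\,2^{-\Delta}\;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Here $2^{-\Delta}=\eps$. For every $t$,
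\[
\delta_\emptyset(\rho^t)\leq\frac{\sqrt M}2\big(4\eps^2+16\eps A_t\big)^{\theta/2}+2A_t\;.
\]
Indeed, if $A_t\leq1/2$ then $\Lambda_t-1\leq e^{2A_t}-1\leq4A_t$ and we use~\eqref{eq:productweak}. Otherwise the right-hand side exceeds $1$. The right-hand side is concave and increasing in $A_t$, so Jensen's inequality and~\eqref{eq:A} give
\[
\delta_\emptyset(\rho)\leq\frac{\sqrt M}2\,(4+16l)^{\theta/2}\eps^\theta+2l\eps\;.
\]
Since $4+16l\leq9l^2$ for $l\geq2$ and $\theta\leq1$, the first term is at most $\frac32l\sqrt M\eps^\theta$. Since $M\geq2$, the second is at most $\sqrt2\,l\sqrt M\eps^\theta$. Their sum is less than $3l\sqrt M\eps^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $B=\sqrt{2^{m-1}\eps}$ and $v_t=\delta_S(\rho^t)\leq1$. By~\eqref{eq:productstrong} and~\eqref{eq:A} we have $v_t\leq Be^{A_t}$, hence
\[
B\geq v_te^{-A_t}\geq v_t(1-A_t)\geq v_t-A_t\;.
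\]
Averaging over $t$ gives $\delta_S(\rho)\leq B+l2^{-\Delta}$. For $l=2$ we also have $\sqrt{\Lambda_t}=\sqrt{(1+2a_1^t)(1+2a_2^t)}\leq1+A_t$. So $v_t\leq B(1+A_t)$, and averaging gives $\delta_S(\rho)\leq B(1+2^{1-\Delta})$.
\end{proof}

\section{Tightness of the bounds}\label{sec:lower}

To prove Theorem~\ref{thm:lower} we first build a randomised extractor, that is, a classical channel. We then replace it by a function on longer inputs.

\subsection{From channels to extractors}

Fix an integer $d\geq2$ and put
\[
\tau=\Delta+\log(2d)\geq2\;,\qquad\cV=\{\pm1\}^d\times\{\pm1\}^d\;.
\]
Call a distribution on $\cV$ \emph{dense} if it is pointwise at most $2^\tau$ times the uniform distribution. The side information about $\omega=(u,v)\in\cV$ will be the state $\psi_\omega=\proj{\psi_\omega}$, where
\[
\ket{\psi_\omega}=\frac1{\sqrt{2d}}\sum_{j=1}^d\big(u_j\ket{0,j}+v_j\ket{1,j}\big)\;.
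\]
Let $\cN$ be a channel from $\cV^l$ to $\{0,1\}^m$ and let $S\subsetneq[l]$. We write $\cl_S(\cN)$ for the largest distance of the output from uniform given $\omega_S$, over all independent dense inputs $\omega_1,\dots,\omega_l$. We write $\qu_S(\cN)$ for the distance of the output from uniform given $\omega_S$ and $\psi_{\omega_1}\otimes\dots\otimes\psi_{\omega_l}$, when the inputs are independent and uniform.

\begin{lemma}\label{lem:derand}
For every channel $\cN$, every $S\subsetneq[l]$ and every $\eta>0$ there are a number $k$, a $(k,\dots,k,\cl_S(\cN)+\eta)$ extractor with $m$ output bits that is strong in $S$, and a product state $\rho$ with $\Hmin(X_i|C)\geq k+\Delta$ for all $i$ and $\delta_S(\rho)\geq\qu_S(\cN)-\eta$.
\end{lemma}

The proof pads the inputs and samples each value of the extractor independently from the channel. It is given in Appendix~\ref{sec:appendix}.

\subsection{The channel}

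Let $N=2^{m-1}$ and assume that $d^2\geq N$. For $\omega=(u,v)$ let $\xi(\omega)=u\otimes v\in\{\pm1\}^{d^2}$. We use tensors $T_1,\dots,T_N\in(\mathbb R^{d^2})^{\otimes l}$ with entries $T_z(j_1,j_1',\dots,j_l,j_l')\in\{\pm1\}$. Let $\widehat T_z$ be the $d^l\times d^l$ matrix with the same entries, with rows indexed by $(j_1,\dots,j_l)$ and columns by $(j_1',\dots,j_l')$. If $l=2$ and $N=1$ we also need the $d\times d$ matrix
\[
G(\omega)_{j_1j_1'}=\sum_{j_2,j_2'}T_1(j_1,j_1',j_2,j_2')\,u_{j_2}v_{j_2'}\;.
\]
Below, $\E_z$ is the average over $z\in[N]$. Random signs have the following properties, as shown in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:tensor}
There is a constant $\kappa\geq1$, depending only on $l$, such that the tensors can be chosen to satisfy:
\begin{enumerate}
\item[(i)] $\E_z|\langle T_z,h_1\otimes\dots\otimes h_l\rangle|\leq\kappa\,d\,N^{-1/2}\prod_i\|h_i\|$ for all $h_1,\dots,h_l\in\mathbb R^{d^2}$;
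\item[(ii)] $\E_z\|\widehat T_z\|_1\geq d^{3l/2}/3$;
\item[(iii)] if $l=2$ and $N=1$, then $\E_\omega\|G(\omega)\|_1\geq d^{5/2}/5$ for uniform $\omega$.
\end{enumerate}
\end{lemma}

Fix such tensors and define
\[
Q_z(\omega_1,\dots,\omega_l)=d^{-l}\,\langle T_z,\xi(\omega_1)\otimes\dots\otimes\xi(\omega_l)\rangle\;.
\]
This polynomial consists of $d^{2l}$ distinct multilinear monomials of degree $2l$, so $\E Q_z^2=1$ for uniform inputs.

To use $Q_z$ as a bias we truncate it. Choose a constant $r_0\geq4l$, depending only on $l$, such that $2r^l\leq2^{r/2}$ for all $r\geq r_0$. Put $r=r_0\tau$ and $L=2r^l$, so that
\begin{equation}\label{eq:L}
(2\tau)^l\leq L=2r_0^l\,\tau^l\qquad\text{and}\qquad L\,2^{-r}\leq2^{-r/2}\leq2^{-2l\tau}\;.
\end{equation}
Let $g_z$ be $Q_z/L$ clipped to $[-1,1]$. Then $|g_z-Q_z/L|\leq|Q_z/L|^r$ pointwise. For uniform inputs,~\eqref{eq:hyper} and~\eqref{eq:L} therefore give
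\begin{equation}\label{eq:tail}
\E\,|g_z-Q_z/L|\leq(r^l/L)^r=2^{-r}\leq2^{-2l\tau}/L\;.
\end{equation}
Identify $\{0,1\}^m$ with $[N]\times\{\pm1\}$. The channel $\cN$ outputs $(z,\sigma)$ with probability
\[
\frac{1+\sigma\,g_z(\omega_1,\dots,\omega_l)}{M}\;.
\]

\begin{lemma}\label{lem:cl}
We have $\cl_\emptyset(\cN)\leq\kappa\,d^{1-l}N^{-1/2}$. If $l=2$ and $N=1$, then also $\cl_{\{2\}}(\cN)\leq\kappa/d$.
\end{lemma}

\begin{proof}
Let $\mu$ be dense and $h\in\mathbb R^{d^2}$. The polynomial $\langle h,\xi(\omega)\rangle$ has degree $2$, and second moment $\|h\|^2$ under the uniform distribution. By Jensen's inequality and~\eqref{eq:hyper},
\begin{equation}\label{eq:level2}
\E_\mu|\langle h,\xi\rangle|\leq\big(2^\tau\,\E_{\mathrm{unif}}|\langle h,\xi\rangle|^\tau\big)^{1/\tau}\leq2\tau\|h\|\;.
\end{equation}
In particular $\|\E_\mu\xi\|\leq2\tau$.

Now let the inputs be independent and dense. By~\eqref{eq:tail}, under their distribution
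\begin{equation}\label{eq:taildense}
\E|g_z-Q_z/L|\leq2^{l\tau}\cdot2^{-2l\tau}\leq d^{-l}\leq d^{1-l}N^{-1/2}\;.
\end{equation}
By independence, $\E Q_z=d^{-l}\langle T_z,\E\xi(\omega_1)\otimes\dots\otimes\E\xi(\omega_l)\rangle$. Hence (i) and~\eqref{eq:L} give
\[
\frac1L\,\E_z|\E Q_z|\leq\frac{(2\tau)^l}{L}\,\kappa\,d^{1-l}N^{-1/2}\leq\kappa\,d^{1-l}N^{-1/2}\;.
\]
The distance of the output from uniform equals $\frac12\E_z|\E g_z|$. It is therefore at most $\frac{\kappa+1}2d^{1-l}N^{-1/2}$, and the first claim follows from $\kappa\geq1$.

For $l=2$ and $N=1$, the distance given $\omega_2$ is $\frac12\E_{\omega_2}|\E_{\omega_1}g_1|$. We have $\E_{\omega_1}Q_1=d^{-2}\langle h,\xi(\omega_2)\rangle$, where $h$ is the contraction of $T_1$ with $\E\xi(\omega_1)$. By (i), $\|h\|\leq2\tau\kappa d$. So~\eqref{eq:level2} gives $\E_{\omega_2}|\E_{\omega_1}Q_1|\leq(2\tau)^2\kappa/d\leq L\kappa/d$, and we conclude with~\eqref{eq:taildense} as before.
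\end{proof}

\begin{lemma}\label{lem:qu}
We have $\qu_\emptyset(\cN)\geq2^{-l}d^{-l/2}/(12L)$. If $l=2$ and $N=1$, then also $\qu_{\{2\}}(\cN)\geq d^{-1/2}/(40L)$.
\end{lemma}

\begin{proof}
The inputs are now uniform. With $\Psi=\psi_{\omega_1}\otimes\dots\otimes\psi_{\omega_l}$ we have $\qu_\emptyset(\cN)=\frac12\E_z\|\E[g_z\Psi]\|_1$. Consider the submatrix with rows $((0,j_1),\dots,(0,j_l))$ and columns $((1,j_1'),\dots,(1,j_l'))$. In $\Psi$, its entries are $(2d)^{-l}$ times the monomials appearing in $Q_z$. These monomials are orthonormal, so the same submatrix of $\E[Q_z\Psi]$ is $(2d)^{-l}d^{-l}\widehat T_z$. Passing to a submatrix does not increase the trace norm, and (ii) yields
\[
\E_z\big\|\E[Q_z\Psi]\big\|_1\geq\tfrac13\,2^{-l}d^{-l/2}\;.
\]
Since $\|\Psi\|_1=1$ and $2^\tau\geq2d\geq4$, Equation~\eqref{eq:tail} now gives
\[
\qu_\emptyset(\cN)\geq\frac1{2L}\Big(\tfrac13\,2^{-l}d^{-l/2}-(2d)^{-2l}\Big)\geq\frac{2^{-l}d^{-l/2}}{12L}\;.
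\]

For $l=2$ and $N=1$ we have $\qu_{\{2\}}(\cN)=\frac12\E_{\omega_2}\|\E_{\omega_1}[g_1\psi_{\omega_1}]\|_1$. The submatrix of $\E_{\omega_1}[Q_1\psi_{\omega_1}]$ with rows $(0,j_1)$ and columns $(1,j_1')$ is $(2d)^{-1}d^{-2}G(\omega_2)$. By (iii) and~\eqref{eq:tail},
\[
\qu_{\{2\}}(\cN)\geq\frac1{2L}\Big(\tfrac1{10}\,d^{-1/2}-(2d)^{-4}\Big)\geq\frac{d^{-1/2}}{40L}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implied constants in this proof depend only on $l$. For the first part take
\[
d=\left\lceil\Big(\frac{2\kappa}{\eps\sqrt N}\Big)^{1/(l-1)}\right\rceil\;.
\]
Since $\eps\leq N^{-l/2}$, the number being rounded is larger than $\sqrt N\geq1$. Hence $d\geq2$ and $d^2\geq N$, and the rounding changes it by at most a factor $2$. Lemma~\ref{lem:cl} gives $\cl_\emptyset(\cN)\leq\eps/2$. Furthermore,
\[
d^{-l/2}=\Omega\big((2^{m/2}\eps)^\theta\big)\qquad\text{and}\qquad L=O(\tau^l)=O\big((\Delta+\log\tfrac1\eps)^l\big)\;.
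\]
So by Lemma~\ref{lem:qu}, $\qu_\emptyset(\cN)$ satisfies a lower bound of the stated form. It remains to apply Lemma~\ref{lem:derand} with $\eta=\frac12\min\{\eps,\qu_\emptyset(\cN)\}$.

For the second part, take the channel $\cN$ for two sources and one output bit, with $d=\lceil2\kappa/\eps\rceil$. By Lemmas~\ref{lem:cl} and~\ref{lem:qu},
\[
\cl_{\{2\}}(\cN)\leq\eps/2\qquad\text{and}\qquad\qu_{\{2\}}(\cN)=\Omega\big(\sqrt\eps/(\Delta+\log\tfrac1\eps)^2\big)\;.
\]
Choose $i\notin S$ and $j\in S$. Let $\cN'$ be the channel on $l$ inputs that applies $\cN$ to $(\omega_i,\omega_j)$ and appends $m-1$ fresh uniform bits. The other inputs, their side information and the appended bits are independent of the rest, so $\cl_S(\cN')=\cl_{\{2\}}(\cN)$ and $\qu_S(\cN')=\qu_{\{2\}}(\cN)$. Apply Lemma~\ref{lem:derand} to $\cN'$ with $\eta=\frac12\min\{\eps,\qu_S(\cN')\}$.
\end{proof}

\section{Explicit constructions}\label{sec:explicit}

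Theorems~\ref{thm:weak} and~\ref{thm:strong} leave the extractor unchanged, so they apply to every explicit construction. Discarding output bits does not increase the classical error, and Theorem~\ref{thm:weak} gives the following rule for how many bits can be kept.

\begin{cor}
Let $\Ext$ be a $(k_1,k_2,\eps)$ two-source extractor with $m$ output bits, let $0<\eps\leq1/2$ and $\eps'>0$. If
\[
1\leq m'\leq\min\Big\{m,\ 2\log\frac1\eps-2\log\frac6{\eps'}\Big\}\;,
\]
then the first $m'$ output bits form a $(k_1+\log\frac1\eps,k_2+\log\frac1\eps,\eps')$ quantum-proof weak extractor in the Markov model.
\end{cor}

With~\eqref{eq:afps}, the second term of the minimum would be $\log\frac1\eps-2\log\frac1{\eps'}+\log\frac43$.

As a concrete example we take Raz's extractor, with the parameters used in~\cite{AFPS16}.

\begin{lemma}[{\cite[Theorem 1]{Raz05}}]\label{lem:raz}
Let $0<\alpha<1/2$ and suppose that
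\begin{align*}
n_1&\geq6\log n_1+2\log n_2\;,&k_1&\geq(\tfrac12+\alpha)n_1+3\log n_1+\log n_2\;,\\
k_2&\geq5\log(n_1-k_1)\;,&m&\leq\alpha\min\{n_1/8,\,k_2/40\}-1\;.
\end{align*}
Then there is an explicit $(k_1,k_2,2^{-3m/2})$ two-source extractor $\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$.
\end{lemma}

Substituting $\eps=2^{-3m/2}$ in Theorem~\ref{thm:weak}, and in Theorem~\ref{thm:strong} with $\Delta=1$, gives the following.

\begin{cor}
In the Markov model, the extractor of Lemma~\ref{lem:raz} is
\begin{enumerate}
\item a $(k_1+\frac{3m}2,\,k_2+\frac{3m}2,\,6\cdot2^{-m})$ quantum-proof weak extractor;
\item a $(k_1+1,\,k_2+1,\,\sqrt2\cdot2^{-m/4})$ quantum-proof extractor, strong in each input separately.
\end{enumerate}
\end{cor}

For comparison,~\eqref{eq:afps} gives the error $\frac{\sqrt3}22^{-m/4}$, weak or strong, at entropies $k_i+\frac{3m}2$.

\section{Conclusions and open questions}\label{sec:open}

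Fix $l$ and $m$, and allow $\log(1/\eps)$ additional bits of entropy per source. We have shown that the worst-case error of an $l$-source extractor in the quantum Markov model is then $\eps^{l/(2l-2)}$ for weak security and $\eps^{1/2}$ for strong security, up to factors polylogarithmic in $1/\eps$ as $\eps\to0$. The following questions are not settled here.
\begin{enumerate}
\item Is $2^{m/2}\eps$ also the right bound for two sources when $2^{-m}<\eps<2^{-m/2}$? Our construction needs $d^2\geq2^{m-1}$, and the lower bound it gives never exceeds the order of $\sqrt\eps$.
\item What is the optimal dependence on $m$ in the other cases? For weak security with $l\geq3$, our lower and upper bounds contain the factors $2^{\theta m/2}$ and $2^{m/2}$. For strong security, our lower bound does not grow with $m$.
\item Can the entropy overhead in Theorem~\ref{thm:weak} be reduced? Our proof uses it to make $\Lambda-1$ in~\eqref{eq:productweak} of order $\eps$.
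\end{enumerate}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:derand}]
Let $n\geq\max\{2d,\tau\}$ be large and put $k=n-\tau$. For $x\in\{0,1\}^n$, let $\omega(x)\in\cV$ be the first $2d$ bits of $x$, read as signs. We regard $\cN$ as a channel on $(\{0,1\}^n)^l$ that reads only the $\omega(x_j)$. If $X_j$ is a $k$-source, then $\omega(X_j)$ is dense. So on independent $k$-sources the output of $\cN$ is within $\cl_S(\cN)$ of uniform given $X_S$.

Let $\rho$ be the product state in which each $X_j$ is uniform and $C_j$ is in the state $\psi_{\omega(X_j)}$. As $C_j$ has dimension $2d$, we have $\pg(X_j|C)\leq2d\cdot2^{-n}$, that is, $\Hmin(X_j|C)\geq k+\Delta$. On $\rho$, the output of $\cN$ has distance $\qu_S(\cN)$ from uniform given $X_SC$.

Draw $\Ext(x)$ from $\cN(\cdot|x)$, independently for all $x\in(\{0,1\}^n)^l$, and set $\Gamma_y(x)=\mathbf 1[\Ext(x)=y]-\cN(y|x)$. Fix $i\notin S$ and $\zeta>0$. We claim that for large $n$, with positive probability,
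\begin{equation}\label{eq:cut}
\E_{x_{\bar i}}\big|\E_{x_i}[\phi(x_i)\Gamma_y(x)]\big|\leq\zeta\qquad\text{for all $y$ and all }\phi:\{0,1\}^n\to[-1,1]\;,
\end{equation}
where the averages are uniform. By convexity it suffices to bound $\E_x[\chi(x_{\bar i})\phi(x_i)\Gamma_y(x)]$ for all $\pm1$-valued $\chi$ and $\phi$. Each such expression is an average of $2^{ln}$ independent centred variables bounded by $1$. By Hoeffding's inequality and a union bound,~\eqref{eq:cut} fails with probability at most
\[
2M\cdot2^{2^n+2^{(l-1)n}}\exp(-\zeta^22^{ln}/2)\;.
\]
This tends to $0$ as $n\to\infty$, because $l\geq2$. Fix a function $\Ext$ satisfying~\eqref{eq:cut}.

Suppose first that the $X_j$ are independent $k$-sources. Each has density at most $2^\tau$ with respect to the uniform distribution. Let $\phi$ be $2^{-\tau}$ times the density of $X_i$. By~\eqref{eq:cut}, replacing $\cN$ with $\Ext$ changes the joint distribution of the output and $X_{\bar i}$ by at most $M2^{l\tau}\zeta$ in $\ell_1$-norm.

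Next consider $\rho$, and let $\phi$ run over the $(2d)^2$ real matrix entries of $\psi_{\omega(x_i)}$. The trace norm of a matrix is at most the sum of the absolute values of its entries. Hence the same replacement changes the joint state of the output, $X_{\bar i}$ and $C_i$ by at most $M(2d)^2\zeta$ in trace norm. The other systems $C_j$ can be prepared from $X_{\bar i}$, so the bound also holds with $C$ in place of $C_i$.

Since $S\subseteq\bar i$, both claims follow from the triangle inequality once $\zeta$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Choose all entries independently and uniformly. We show that each property fails with probability at most $1/4$.

(i) Regard $T=(T_z)_z$ as a multilinear form on $\mathbb R^N\times(\mathbb R^{d^2})^l$, and let $\nu$ be its largest absolute value on unit vectors. Since $N\leq d^2$, the usual volume argument gives, for each of the $l+1$ unit spheres, a $\frac1{2(l+1)}$-net with at most $(4l+5)^{d^2}$ points. Replacing the arguments one at a time by net points changes the value by at most $\nu/2$ in total. So $\nu$ is at most twice the largest absolute value on the nets. For fixed unit vectors, Hoeffding's inequality bounds the probability that the absolute value exceeds $t$ by $2e^{-t^2/2}$. Hence
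\[
\Pr[\nu>\kappa d]\leq2\,(4l+5)^{(l+1)d^2}e^{-\kappa^2d^2/8}\leq\tfrac14
\]
for a large enough $\kappa$ depending only on $l$. If $\nu\leq\kappa d$, then (i) follows by taking as first argument a vector with entries $\pm N^{-1/2}$ of the appropriate signs.

For the other two properties we use that every random matrix $A$ satisfies
\begin{equation}\label{eq:moments}
\big(\E\|A\|_2^2\big)^3\leq\big(\E\|A\|_1\big)^2\;\E\|A\|_4^4\;,
\end{equation}
by H\"older's inequality applied to the singular values. Moreover, suppose that $A$ is a real $D\times D$ matrix with independent centred entries whose fourth moments are at most $b$. In the expansion $\|A\|_4^4=\sum A_{ij}A_{i'j}A_{i'j'}A_{ij'}$, only the terms with $i=i'$ or $j=j'$ can have nonzero mean. Thus
\begin{equation}\label{eq:fourth}
\E\|A\|_4^4\leq2bD^3\;.
\end{equation}

(ii) Let $D=d^l$. We always have $\|\widehat T_z\|_2^2=D^2$. By~\eqref{eq:fourth} and Markov's inequality, $\E_z\|\widehat T_z\|_4^4\leq8D^3$ with probability at least $3/4$. In that case~\eqref{eq:moments}, with the expectation over $z$, gives $\E_z\|\widehat T_z\|_1\geq D^{3/2}/\sqrt8\geq d^{3l/2}/3$.

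(iii) For every choice of $T_1$ we have $\E_\omega\|G(\omega)\|_2^2=d^4$, because the monomials $u_{j_2}v_{j_2'}$ are orthonormal. For fixed $\omega$, the entries of $G(\omega)$ are independent, and each is a sum of $d^2$ independent uniform signs, with fourth moment at most $3d^4$. By~\eqref{eq:fourth} and Markov's inequality, $\E_\omega\|G(\omega)\|_4^4\leq24d^7$ with probability at least $3/4$. In that case~\eqref{eq:moments} gives $\E_\omega\|G(\omega)\|_1\geq d^6/\sqrt{24d^7}\geq d^{5/2}/5$.
\end{proof}

\end{document}
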